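# Convergence of Monotone-ADP Without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone-ADP is a stochastic value iteration that forces its estimate to be monotone after every update. Jiang and Powell proved that it converges to the optimal value function when the horizon is finite, the Bellman operator preserves monotonicity, and every state is explored. We show that under stationary sampling the unmodified algorithm converges almost surely on *every* finite-state problem, finite-horizon or discounted, and for *every* partial order. The limit is deterministic and solves a modified Bellman equation. We bound its error sharply by the amount by which the optimal value function violates monotonicity, and we show that it is approached at the usual rate of stochastic approximation. For arbitrary exploration, including exploration that omits states, we determine the exact worst-case limits of the iterates. This gives a necessary and sufficient condition for convergence to the optimal value function, which contains the theorem of Jiang and Powell.

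## 1. Introduction

Approximate dynamic programming (ADP) often relies on structure to spread the information in one observation over many states. The *Monotone-ADP* algorithm of Jiang and Powell (2015) uses a partial order for this purpose. After updating one state, it moves every comparable state that is now out of order to the new value. Their convergence theorem assumes that the imposed order is correct, in the strong sense that the Bellman operator preserves it. Small changes to a model can destroy this property.

- **Energy.** More stored energy need not be better once there are holding costs or negative prices.
- **Healthcare.** Lower blood glucose is better only above the normal range.
- **Simulation models.** When the dynamics are a black box, monotonicity may be plausible but impossible to verify.

If the order is wrong, the observations and the corrections conflict forever, and it is not clear that the iterates settle at all. We prove three results.

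1. Under stationary sampling, Monotone-ADP converges almost surely to a deterministic limit, with no monotonicity hypothesis (Theorem 1). With stepsizes $n^{-\omega}$, $0<\omega<1$, the rate is $O(\sqrt{n^{-\omega}\log n})$.
2. If the optimal value function violates monotonicity by $\Delta$, the limit is within $\Delta/(1-\gamma)$ of it for discount factor $\gamma$, and this constant is optimal. An analogous bound holds for a finite horizon. The limit depends on the distribution of the noise, and not only on its mean.
3. Under arbitrary exploration, all limit points lie between two explicit vectors, neither of which can be improved (Theorem 2). Convergence to the optimal value function is guaranteed exactly when that function is monotone and the minimal and maximal states of each of its level sets are explored (Corollary 3).

Section 2 discusses related work. Sections 3–5 describe the model, the algorithm and the assumptions. Section 6 states and proves the theorems, with supporting proofs deferred to Appendix A. Section 7 works out an example, and Section 8 concludes.

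## 2. Literature Review

The algorithm appeared as a heuristic in Papadaki and Powell (2002). Jiang and Powell (2015) proved its convergence, building on Tsitsiklis (1994) and Nascimento and Powell (2009). The leveling algorithm of Topaloglu and Powell (2003) applies the same correction to the slopes of a concave function. Kunnumkal and Topaloglu (2008, 2010) study Euclidean and max-norm projections in monotone estimation and $Q$-learning. These convergence results all assume that the target has the imposed structure. We know of no earlier convergence theorem for Monotone-ADP with a non-monotone target. Rates for ordinary asynchronous $Q$-learning, such as those of Qu and Wierman (2020), Qian et al. (2024) and Peng (2026), concern iterations with no monotonicity correction.

Convergence under a misspecified approximation is known for state aggregation (Singh et al., 1995) and for nonexpansive fitted value iteration (Gordon, 1995). Our Proposition 3.1 uses the standard contraction argument of the latter work. Euclidean projections can be analyzed through a projected differential equation determined by the mean update (Kushner and Yin, 2003). Section 7 shows that the mean update before correction does not determine the limit of Monotone-ADP.

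Our proof treats the values of the states as particles that push one another. The top and bottom speeds of such systems are classically defined by subadditivity (Vincent, 1997; see also Merlet, 2008). Our decomposition into clusters resembles the cloud decomposition of Malyshev et al. (2023) for exclusion processes on a line. Their proof uses Jackson networks, whereas ours is an induction that allows partial orders and general bounded jumps. The arguments with upper and lower sets are modeled on isotonic regression (Robertson et al., 1988). The idea of adding a small corrector to a candidate limit is the perturbed test function method (Evans, 1989; Kushner and Yin, 2003).

## 3. Mathematical Formulation

Let $\mathcal S$ be a finite set with a partial order $\preceq$. For $t=0,\dots,T-1$, put $\mathcal X_t=\{t\}\times\mathcal S$, and let $\mathcal X=\bigcup_t\mathcal X_t$. Each $\mathcal X_t$ inherits the order, and states in different periods are incomparable. A vector $V$ is *monotone* if $x\preceq x'$ implies $V(x)\le V(x')$.

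For a finite-horizon problem with bounded contributions $C_t$, the Bellman operator is
$$(HV)(t,s)=\sup_a\big\{C_t(s,a)+\mathbf E[V(t+1,S_{t+1})\mid s,a]\big\},\qquad V(T,\cdot)=C_T,$$
and we set $\gamma=1-1/T$. For a discounted problem with factor $\gamma\in[0,1)$, we take $T=1$ and
$$(HV)(s)=\sup_a\big\{C(s,a)+\gamma\,\mathbf E[V(S')\mid s,a]\big\}.$$
Let $\rho(x)=\rho_t=T-t$ for $x\in\mathcal X_t$, and let $\|V\|=\max_x|V(x)|/\rho(x)$. In both cases, for every scalar $e\ge0$,
$$V\le V'+e\rho\quad\Longrightarrow\quad HV\le HV'+\gamma e\rho. \tag{3.1}$$
The same holds for the state–action and post-decision forms of Bellman's equation, and all our results apply to them. The optimal value function $V^*$ is the unique fixed point of $H$. **We assume no relation between $H$ and the order.**

Fix $K>\|H0\|/(1-\gamma)$ and let $\mathcal V=\{V:\|V\|\le K\}$. Then $H\mathcal V\subseteq\mathcal V$ and $\|V^*\|<K$. For $R\subseteq\mathcal X$ and $V\in\mathcal V$, define
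$$(\Gamma_R^+V)(x)=\min_{r\in R,\ r\succeq x}\ \max_{u\in R,\ u\preceq r}V(u),\qquad(\Gamma_R^-V)(x)=\max_{r\in R,\ r\preceq x}\ \min_{u\in R,\ u\succeq r}V(u).$$
An empty minimum is $K\rho(x)$ and an empty maximum is $-K\rho(x)$. For $R=\mathcal X$, these are the least monotone majorant and the greatest monotone minorant of $V$. We measure the failure of monotonicity by
$$\Delta_t=\max\{V^*(x)-V^*(x'):\ x,x'\in\mathcal X_t,\ x\preceq x'\}\ge0.$$

**Proposition 3.1.** *The maps $\Gamma_R^+H$ and $\Gamma_R^-H$ are order-preserving contractions of $\mathcal V$. Their fixed points $U_R$ and $L_R$ are monotone. The vectors $U=U_{\mathcal X}$ and $L=L_{\mathcal X}$ satisfy $L\le V^*\le U$. On $\mathcal X_t$, each differs from $V^*$ by at most $\sum_{t'\ge t}\Delta_{t'}$ in the finite-horizon case, and by at most $\Delta_0/(1-\gamma)$ in the discounted case.*

*Proof.* See Appendix A. ∎

## 4. Algorithm

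The correction operator is
$$\Pi(x,z,V)(u)=\begin{cases}z&u=x,\\ \max\{z,V(u)\}&u\succ x,\\ \min\{z,V(u)\}&u\prec x,\\ V(u)&\text{otherwise.}\end{cases}$$
Monotone-ADP starts from a monotone $V^0$. Iteration $n\ge1$ performs the following steps for each period $t$.

> **Step 1.** Choose a state $x_t^n\in\mathcal X_t$ and a stepsize $\alpha_t^n\in[0,1]$.
>
> **Step 2.** Obtain an observation $\hat v_t^n$ of $(HV^{n-1})(x_t^n)$, and set $z_t^n=(1-\alpha_t^n)V^{n-1}(x_t^n)+\alpha_t^n\hat v_t^n$.
>
> **Step 3.** On $\mathcal X_t$, set $V^n=\Pi(x_t^n,z_t^n,V^{n-1})$.

We also need this update on subsets. For nonempty $B\subseteq\mathcal X_t$, a monotone $y\in\mathbb R^B$ and an increment $\xi\in\mathbb R$, let
$$\Phi^B_{x,\xi}(y)=\begin{cases}\Pi(x,y(x)+\xi,y)&x\in B,\\ y&x\notin B.\end{cases}$$
A nonempty $A\subseteq B$ is a *lower subset* of $B$ if it contains every element of $B$ that lies below an element of $A$. *Upper subsets* are defined in the same way.

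**Lemma 4.1.** *The update has the following properties.*

*(i) $\Phi^B_{x,\xi}(y)$ is monotone, and no coordinate moves by more than $|\xi|$. A coordinate $u\ne x$ rises only if $u\succ x$ and falls only if $u\prec x$. In either case its new value equals the new value at $x$.*

*(ii) If $y\le y'+e$ and $\xi\le\xi'+\varepsilon$, with $e\in\mathbb R$ and $\varepsilon\ge0$, then $\Phi^B_{x,\xi}(y)\le\Phi^B_{x,\xi'}(y')+e+\varepsilon$.*

*(iii) If $A$ is a lower subset of $B$, then $\Phi^B_{x,\xi}(y)|_A\le\Phi^A_{x,\xi}(y|_A)$. For an upper subset the inequality is reversed.*

*Proof.* See Appendix A. ∎

Negating all values and reversing the order preserves the algorithm and all the assumptions below. Every statement therefore has a *mirror image*, which we use without separate proof.

## 5. Assumptions

The first assumption holds throughout. It keeps every iterate in $\mathcal V$. Since $K$ may be enlarged, it amounts to boundedness.

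**Assumption 5.1.** $V^0\in\mathcal V$, and $|\hat v_t^n|\le K\rho_t$ for all $t$ and $n$.

The second assumption is used only for arbitrary exploration. For $x\in\mathcal X_t$, write $\alpha^n(x)=\alpha_t^n\mathbf 1_{\{x_t^n=x\}}$ and $w^n(x)=\hat v_t^n-(HV^{n-1})(x)$.

**Assumption 5.2.** The algorithm is adapted to a filtration $(\mathcal F^n)$. For every $x$, almost surely,
$$\mathbf E[\alpha^n(x)w^n(x)\mid\mathcal F^{n-1}]=0\quad\text{and}\quad\sum_n\alpha^n(x)^2<\infty.$$

The first condition is the usual one: the noise has mean zero and is drawn after the state and stepsize are chosen. The random set $\{x:\sum_n\alpha^n(x)=\infty\}$ is called the *explored set*. Jiang and Powell require it to equal $\mathcal X$. We do not.

For stationary sampling, the next two assumptions replace Assumption 5.2.

**Assumption 5.3.** There are a stationary, uniformly ergodic Markov chain $(Z_n)$ on a Polish space and measurable maps $x_t,h_t$ such that $x_t^n=x_t(Z_n)$ and $\hat v_t^n=h_t(V^{n-1},Z_n)$. For all $V,V'\in\mathcal V$ and $x\in\mathcal X_t$:

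(i) $\mu(x):=\mathbf P(x_t^1=x)>0$, and $\mathbf E[h_t(V,Z_1)\mid x_t^1=x]=(HV)(x)$;

(ii) $|h_t(V,\cdot)|\le K\rho_t$, and $V\le V'+e\rho$ with $e\ge0$ implies $h_t(V,\cdot)\le h_t(V',\cdot)+\gamma e\rho_t$.

**Assumption 5.4.** There are constants $c(x)>0$ and a deterministic nonincreasing sequence $(a_n)$ with $a_1=1$, $na_n$ nondecreasing and $a_n\log n\to0$, such that
$$\eta_m:=\sup_{n>m}\max_t\big|\alpha_t^n/a_n-c(x_t^n)\big|\longrightarrow0\quad\text{a.s.}$$

### 5.1. Remarks on sampling and stepsizes

Assumption 5.3 covers independent episodes under a fixed exploration policy. It also covers a single stationary trajectory whose state–action chain is irreducible and aperiodic. For large $K$, part (ii) holds for all three kinds of observation used by Jiang and Powell: exact expectations, sampled $Q$-factors and sampled post-decision values. We fix an integer $\tau$ such that the first $\tau$ iterations visit all of $\mathcal X$ with probability at least $1/2$.

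We use the bounded differences inequality for uniformly ergodic chains (Paulin, 2015, Corollary 2.11 of the arXiv version). There is a constant $C_Z$ such that, if changing one argument changes a measurable function $f(Z_1,\dots,Z_n)$ by at most $\beta$, then
$$\mathbf P(|f-\mathbf Ef|\ge u)\le2\exp\big(-u^2/(C_Z\,n\beta^2)\big)\qquad(u\ge0). \tag{5.1}$$

Assumption 5.4 holds for $\alpha_t^n=n^{-\omega}$ with any $\omega\in(0,1]$, so square summability is not required. It also holds for the visit-count rule $\alpha_t^n=N(x_t^n,n)^{-\omega}$, where $N(x,n)$ counts the visits to $x$ up to iteration $n$. Indeed, (5.1) gives $N(x,n)=\mu(x)n+O(\sqrt{n\log n})$ almost surely. We may then take $a_n=n^{-\omega}$ and $c=\mu^{-\omega}$, with $\eta_n=O(\sqrt{\log n/n})$.

## 6. Convergence Analysis

**Theorem 1 (Convergence without monotonicity).** *Let Assumptions 5.1, 5.3 and 5.4 hold.*

*(i) $V^n$ converges almost surely to a deterministic monotone vector $V^\infty$, the unique solution in $\mathcal V$ of equation (6.4) below. The limit depends neither on $V^0$ nor on $(a_n)$.*

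*(ii) $L\le V^\infty\le U$. In particular, $V^\infty$ satisfies the error bounds of Proposition 3.1, and $V^\infty=V^*$ if and only if $V^*$ is monotone.*

*(iii) Suppose that $\eta_n=O(\sqrt{a_n\log n})$ almost surely, and that either $na_n\to\infty$ or $\min_xc(x)\ge12\tau/(1-\gamma)$. Then*
$$\|V^n-V^\infty\|=O\big(\sqrt{a_n\log n}\big)\quad\text{a.s.}$$

The order in (iii) cannot be improved in general. Take one state, independent fair $\pm1$ observations, and stepsizes $a_n=n^{-\omega}$ with $1/2<\omega<1$. By the law of the iterated logarithm for stochastic approximation, $\limsup|V^n|/\sqrt{a_n\log n}$ is then a positive constant (Mokkadem and Pelletier, 2005).

For the second theorem, an *exact run* is a deterministic choice of $V^0$, states and stepsizes, with noiseless observations, that satisfies Assumptions 5.1 and 5.2. Upper and lower limits are taken coordinatewise.

**Theorem 2 (Arbitrary exploration).**

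*(i) Under Assumptions 5.1 and 5.2, with $R$ the explored set,*
$$L_R\le\liminf_nV^n\le\limsup_nV^n\le U_R\quad\text{a.s.}$$

*(ii) For every problem, every $R\subseteq\mathcal X$ and every $\delta>0$, some exact run with explored set $R$ has $V^n\ge U_R-\delta\rho$ for all $n$. Another has $V^n\le L_R+\delta\rho$ for all $n$.*

*(iii) For every problem, some exact run that explores all of $\mathcal X$ has $\limsup V^n=U$ and $\liminf V^n=L$.*

If $V^*$ is not monotone, then $L\ne U$. Part (iii) therefore shows that Theorem 1 needs some restriction on the sampling and stepsizes.

**Corollary 3.** *Fix $R\subseteq\mathcal X$. The following are equivalent.*

*(a) Every run satisfying Assumptions 5.1 and 5.2 converges to $V^*$ almost surely on the event that its explored set is $R$.*

*(b) $V^*$ is monotone, and for each $x$ there are $r^-,r^+\in R$ with $r^-\preceq x\preceq r^+$ and $V^*(r^-)=V^*(r^+)$.*

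The theorem of Jiang and Powell follows from (b) ⇒ (a) with $R=\mathcal X$.

The proof of Theorem 1 has three parts. We first study the motion of nearly tied states, on the scale of one stepsize. We then construct a vector whose level sets are at rest under this motion. Finally, we use the motion to build a barrier that the iterates cannot cross.

### 6.1. The frozen system

Fix a period $t$ and increments $\xi_n=g(Z_n)$, where $g$ is measurable and $|g|\le D$. Write $\Phi_n^B=\Phi^B_{x_t^n,\xi_n}$. For nonempty $B\subseteq\mathcal X_t$, let
$$Y^B(i,j)=\Phi_j^B\circ\dots\circ\Phi_{i+1}^B(0),$$
and let $M_B^+(i,j)$ and $M_B^-(i,j)$ be its largest and smallest coordinates.

By Lemma 4.1(ii), $M_B^+(0,j)\le M_B^+(0,i)+M_B^+(i,j)$, and $M_B^-$ satisfies the reverse inequality. By stationarity and Fekete's lemma, the *speeds* $\lambda^\pm(B)=\lim_n\mathbf EM_B^\pm(0,n)/n$ exist, and
$$\mathbf EM_B^-(0,n)\le n\lambda^-(B)\le n\lambda^+(B)\le\mathbf EM_B^+(0,n). \tag{6.1}$$
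Lemma 4.1(ii)–(iii) gives
$$\lambda^+(A)\le\lambda^+(B)\ \text{ if $A$ is upper in $B$},\qquad\lambda^-(A)\ge\lambda^-(B)\ \text{ if $A$ is lower in $B$}. \tag{6.2}$$

**Definition.** A set $B$ is a *cluster* if $\mathbf E[M_B^+(0,n)-M_B^-(0,n)]=O(\sqrt n)$. By (6.1), its two speeds then have a common value $\lambda(B)$. Every singleton is a cluster. A partition $(B_1,\dots,B_p)$ of $B$ is *ordered* if each $B_1\cup\dots\cup B_l$ is a lower subset of $B$.

**Lemma 6.1.** *There are a constant $C$ and events $\Omega_n$, $n\ge2$, with $\mathbf P(\Omega_n^c)\le n^{-2}$, such that on $\Omega_n$, for every cluster $B$ and all $0\le i\le j\le n$,*
$$\|Y^B(i,j)-\lambda(B)(j-i)\|_\infty\le C\sqrt{(j-i)\log n}.$$

**Lemma 6.2.** *Let $(B_1,\dots,B_p)$ be an ordered partition of $B$ into clusters of speed at most $\ell$. Let $0\le i\le j\le n$ and $W=2|\mathcal S|C\sqrt{(j-i)\log n}$. On $\Omega_n$, there are monotone vectors $y^i,\dots,y^j\in[-W,0]^B$ with*
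$$\Phi_k^{B_l}(y^{k-1}|_{B_l})\le y^k|_{B_l}+\ell\qquad(i<k\le j,\ 1\le l\le p). \tag{6.3}$$
*Moreover, $M_B^+(i,j)\le\ell(j-i)+W$ on $\Omega_n$.*

*Proofs.* See Appendix A. ∎

The next lemma is the main structural fact. It shows that the top speed of any set is determined by clusters.

**Lemma 6.3.** *For nonempty $B\subseteq\mathcal X_t$ and $\ell\in\mathbb R$, the following are equivalent.*

*(a) $\lambda^+(B)\le\ell$.*

*(b) No upper subset of $B$ is a cluster of speed greater than $\ell$.*

*(c) $B$ has an ordered partition into clusters of speed at most $\ell$.*

*In mirror form, the following are also equivalent: $\lambda^-(B)\ge\ell$; no lower subset of $B$ is a cluster of speed less than $\ell$; $B$ has an ordered partition into clusters of speed at least $\ell$.*

*Proof.* By (6.2), (a) implies (b). To see that (c) implies (a), take expectations in Lemma 6.2, using $|M_B^+(0,n)|\le Dn$ off $\Omega_n$.

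We prove that (b) implies (c), together with its mirror image, by induction on $|B|$. The claim is clear if $B$ is a cluster, and in particular if it is a singleton. So assume (b), and assume that $B$ is not a cluster.

*Case 1: some lower subset $A$ of $B$ is a cluster of speed at most $\ell$.* The set $B\setminus A$ is upper in $B$, so it inherits (b). By induction it has a partition as in (c). Placing $A$ first gives one for $B$.

*Case 2: there is no such subset.* We show that $B$ is then a cluster, which is a contradiction.

Choose $\ell'>\ell$ such that every cluster that is lower in $B$ has speed at least $\ell'$. Let $A$ be a proper upper subset of $B$. By induction, $A$ has an ordered partition into clusters of speed at most $\ell$, and $B\setminus A$ has one into clusters of speed at least $\ell'$. Take $J=\lceil C'\log n\rceil$, with $C'$ so large that $4|\mathcal S|C\sqrt{J\log n}\le(\ell'-\ell)J$. By Lemma 6.2 and its mirror image, on $\Omega_n$,
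$$M_A^+(i,i+J)\le M_{B\setminus A}^-(i,i+J)\qquad\text{for all such }A\text{ and }0\le i\le n-J.$$

Let $s_i=M_B^+(0,i)-M_B^-(0,i)$. Suppose that $s_i>2DJ|B|$ for some $i\le n-J$. Then two consecutive values of $Y^B(0,i)$ differ by more than $2DJ$. The states above this gap form a proper upper subset $A$.

Each coordinate moves by at most $DJ$ in the next $J$ steps, so the gap stays open. By Lemma 4.1(i), no update on one side of it changes a coordinate on the other side. The two sides therefore evolve by $\Phi^A$ and $\Phi^{B\setminus A}$, and on $\Omega_n$,
$$s_{i+J}\le s_i+M_A^+(i,i+J)-M_{B\setminus A}^-(i,i+J)\le s_i.$$

In all cases, $s$ grows by at most $2D$ per step. Hence, on $\Omega_n$, we have $s_i\le2DJ(|B|+1)$ at all multiples $i\le n$ of $J$, and so $s_n\le2DJ(|B|+2)$. Since $s_n\le2Dn$ always, $\mathbf Es_n=O(\log n)$. Thus $B$ is a cluster. ∎

### 6.2. The limit equation

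For $V\in\mathcal V$ and $|\theta|\le K\rho_t$, let $\lambda^\pm(B;V,\theta)$ be the speeds for the increments
$$\xi_n=c(x_t^n)\big(h_t(V,Z_n)-\theta\big).$$
By Lemma 4.1(ii), these speeds are continuous and nonincreasing in $\theta$. They are nonnegative at $\theta=-K\rho_t$ and nonpositive at $\theta=K\rho_t$. We can therefore define
$$\theta(A;V)=\max\{\theta\in[-K\rho_t,K\rho_t]:\ \lambda^-(A;V,\theta)\ge0\}.$$
This is the highest level that the states of $A$ can sustain on their own. The modified Bellman equation is
$$V(x)=\max\{\theta(A;V):\ A\text{ an upper subset of }\mathcal X_t,\ x\in A\},\qquad x\in\mathcal X_t. \tag{6.4}$$

**Definition.** A monotone $V\in\mathcal V$ is a *supersolution* if $\lambda^+(B;V,\theta)\le0$ for every nonempty level set $B=\{x\in\mathcal X_t:V(x)=\theta\}$. It is a *subsolution* if $\lambda^-(B;V,\theta)\ge0$ for every such set.

**Lemma 6.4.** *Equation (6.4) has a unique solution $V^\infty\in\mathcal V$. It is both a supersolution and a subsolution.*

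*Proof.* Suppose that $V\le V'+e\rho$ with $e\ge0$. Let $\theta=\theta(A;V)$ and $\theta'=\theta-\gamma e\rho_t$. Then $h_t(V,\cdot)-\theta\le h_t(V',\cdot)-\theta'$. So either $\theta'<-K\rho_t$ or $\lambda^-(A;V',\theta')\ge0$, and in both cases $\theta'\le\theta(A;V')$. The right side of (6.4) is therefore a $\gamma$-contraction of $\mathcal V$. Its unique fixed point $V^\infty$ is monotone, by the form of (6.4).

Fix $t$ and drop $V^\infty$ from the notation for speeds. Let $A_\theta=\{x\in\mathcal X_t:V^\infty(x)\ge\theta\}$. We claim that
$$\lambda^-(A_\theta;\theta)\ge0\qquad\text{whenever }|\theta|\le K\rho_t\text{ and }A_\theta\ne\emptyset. \tag{6.5}$$
By (6.4), $A_\theta$ is a union of upper sets $A$ with $\lambda^-(A;\theta)\ge0$. If (6.5) fails, Lemma 6.3 gives a lower subset $F$ of $A_\theta$ that is a cluster of negative speed. It meets one of the sets $A$. The intersection is lower in $A$ and upper in $F$, so (6.2) gives
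$$0\le\lambda^-(A;\theta)\le\lambda^-(A\cap F;\theta)\le\lambda^+(A\cap F;\theta)\le\lambda^+(F;\theta)<0.$$
This contradiction proves (6.5).

Let $B$ be a level set of $V^\infty$ with value $\theta$. It is lower in $A_\theta$, so $\lambda^-(B;\theta)\ge0$. Thus $V^\infty$ is a subsolution.

Suppose that $\lambda^+(B;\theta)>0$. Then $\theta<K\rho_t$, and by Lemma 6.3 some upper subset $F$ of $B$ is a cluster of positive speed. Choose $\theta'\in(\theta,K\rho_t]$ so close to $\theta$ that $\lambda^-(F;\theta')\ge0$ and $A_{\theta'}=A_\theta\setminus B$. The set $F\cup A_{\theta'}$ is upper in $\mathcal X_t$, and $F$ is lower in it.

At level $\theta'$, Lemma 6.3 and (6.5) give ordered partitions of $F$ and of $A_{\theta'}$ (if nonempty) into clusters of nonnegative speed. Concatenating them shows that $\lambda^-(F\cup A_{\theta'};\theta')\ge0$. Now (6.4) forces $V^\infty\ge\theta'$ on $F$, a contradiction. ∎

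### 6.3. Comparison with the algorithm

**Lemma 6.5.** *Under the assumptions of Theorem 1, let $V^\circ$ be a supersolution and $E_n=\|(V^n-V^\circ)^+\|$. Then $E_n\to0$ almost surely. Under the conditions of Theorem 1(iii), $E_n=O(\sqrt{a_n\log n})$ almost surely.*

*Proof.* *Step 1: a window of iterations.* In each period, use the frozen system with increments
$$\xi_n=c(x_t^n)\big(h_t(V^\circ,Z_n)-V^\circ(x_t^n)\big).$$
On subsets of a level set with value $\theta$, this is the system with parameters $(V^\circ,\theta)$. By Lemma 6.3, each level set has an ordered partition into clusters of nonpositive speed. Listing the level sets in increasing order gives an ordered partition of $\mathcal X_t$. We call its members *blocks*. Note that $V^\circ$ is constant on each block.

Let $c_0=\min_xc(x)$ and $\kappa=c_0(1-\gamma)/4$. Given $m$, put $J=\lfloor1/a_m\rfloor$ and $m'=m+J$. By Assumption 5.4, $m'\le2m$ and $a_m/2\le a_k\le a_m$ for $m\le k\le m'$. Almost surely, the following hold for all large $m$.

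(a) $\eta_m\le c_0/2$ and $\kappa a_m\le1$.

(b) There are monotone $y^m,\dots,y^{m'}\in[-W,0]^{\mathcal X}$ satisfying (6.3) with $\ell=0$ on every block, where $a_mW=O(\sqrt{a_m\log m})$.

(c) The window $(m,m']$ contains at least $J/(4\tau)$ disjoint intervals, in each of which every state is visited.

Property (b) follows from Lemma 6.2 on $\Omega_{2m}$ and the Borel–Cantelli lemma. For (c), take $\lfloor J/\tau\rfloor$ disjoint intervals of length $\tau$ in the window. The number of them that visit every state has mean at least $\lfloor J/\tau\rfloor/2$, and changing one $Z_k$ changes it by at most one. By (5.1), the probability that (c) fails is exponentially small in $J$. It is summable because $J/\log m\to\infty$.

*Step 2: a descending barrier.* Fix such an $m$, and put
$$e_*=\frac{a_mW+4K\eta_m/c_0}{1-\gamma}.$$
Divide the window into *rounds*. A round ends as soon as every state has been visited during it. We maintain a number $e\ge e_*$ and the set $G$ of states visited so far in the current round, and we write $\delta=\kappa a_m(e-e_*)$. Initially, $e=e_*+E_m+a_mW$ and $G=\emptyset$. When a round ends, we replace $e$ by $e-\delta$ and empty $G$.

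We claim that
$$V^k\le V^\circ+a_ky^k+(e-\delta\mathbf 1_G)\rho\qquad(m\le k\le m'). \tag{6.6}$$
This holds at $k=m$ because $\rho\ge1$, and the replacement at the end of a round leaves the right side unchanged. Assume (6.6) at $k-1$. Since $y^{k-1}\le0$ and $a_k\le a_{k-1}$,
$$V^{k-1}\le V^\circ+a_ky^{k-1}+(e-\delta\mathbf 1_G)\rho\le V^\circ+e\rho. \tag{6.7}$$

Fix $t$, and write $x=x_t^k$, $\alpha=\alpha_t^k$ and $z=z_t^k$. By (6.7) and Assumption 5.3(ii),
$$\begin{aligned}z&\le(1-\alpha)\big[V^\circ(x)+a_ky^{k-1}(x)+e\rho_t\big]+\alpha\big[h_t(V^\circ,Z_k)+\gamma e\rho_t\big]\\&\le V^\circ(x)+a_k\big(y^{k-1}(x)+\xi_k\big)+\big[e+2Ka_k\eta_m+\alpha a_mW-\alpha(1-\gamma)e\big]\rho_t.\end{aligned}$$
By (a), $\alpha\ge c_0a_k/2\ge c_0a_m/4$. The last bracket is therefore at most $e-\alpha(1-\gamma)(e-e_*)\le e-\delta$. Using (b), we obtain
$$z\le V^\circ(x)+a_k\big(y^{k-1}(x)+\xi_k\big)+(e-\delta)\rho_t\le V^\circ(x)+a_ky^k(x)+(e-\delta)\rho_t. \tag{6.8}$$
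This is (6.6) at $x$, which now joins $G$. For $u\in\mathcal X_t\setminus\{x\}$ there are two cases.

*Case 1: $u\prec x$ and $u$ is in the block of $x$.* Here $V^\circ(u)=V^\circ(x)$ and $V^k(u)=\min\{V^{k-1}(u),z\}$. By (6.7) and the first inequality in (6.8),
$$V^k(u)\le V^\circ(u)+a_k\min\{y^{k-1}(u),\,y^{k-1}(x)+\xi_k\}+(e-\delta\mathbf 1_G(u))\rho_t.$$
The minimum is at most $y^k(u)$, by (b).

*Case 2: any other $u$.* The frozen update of the block of $u$ does not lower $u$, so $y^{k-1}(u)\le y^k(u)$ by (b). Thus $V^{k-1}(u)$ already satisfies the required bound. If the algorithm raises $u$, then $u\succ x$ and $V^k(u)=z$. The bound then follows from (6.8), because $V^\circ+a_ky^k$ is monotone.

This proves (6.6).

*Step 3: the recursion.* Each completed round multiplies $e-e_*$ by $1-\kappa a_m$. At least one round ends in each interval of (c), and $a_mJ\ge1/2$. Over the window, $e-e_*$ is therefore multiplied by at most $q=\exp(-\kappa/(8\tau))<1$. Let $r_m=\sqrt{a_m\log m}$. For a constant $C_1$, (6.6) gives
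$$E_{m'}\le qE_m+C_1(r_m+\eta_m),\qquad\max_{m\le k\le m'}E_k\le E_m+C_1(r_m+\eta_m).$$
Iterating over consecutive windows proves $E_n\to0$.

For the rate, Assumption 5.4 gives $r_k\ge r_m\sqrt{m/k}$ for $k\ge m$. If $\eta_m=O(r_m)$, it follows that
$$E_{m'}/r_{m'}\le q\sqrt{m'/m}\;E_m/r_m+O(1).$$
If $na_n\to\infty$, then $m'/m\to1$. If $c_0\ge12\tau/(1-\gamma)$, then $q\sqrt{m'/m}\le\sqrt2\exp(-3/8)<1$. In both cases, $E_m/r_m$ is bounded along the endpoints of the windows. Since $r_k\ge r_m/\sqrt2$ within a window, it is bounded for all $m\ge2$. ∎

*Proof of Theorem 1.* By Lemma 6.4, both Lemma 6.5 and its mirror image apply to $V^\infty$. This proves (i) and (iii).

For (ii), note that $HU\le\Gamma^+_{\mathcal X}HU=U$. With parameters $(U,U(x))$, the singleton $\{x\}$ has speed
$$\mu(x)c(x)\big((HU)(x)-U(x)\big)\le0.$$
Every level set has an ordered partition into singletons, so $U$ is a supersolution by Lemma 6.3. Lemma 6.5 now gives $V^\infty\le U$, and its mirror image gives $V^\infty\ge L$. If $V^*$ is monotone, then $L=U=V^*$ by Proposition 3.1. Otherwise $V^*$ differs from the monotone vector $V^\infty$. ∎

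### 6.4. Arbitrary exploration

*Proof of Theorem 2.* *Part (i).* The martingales $\sum_n\alpha^n(x)w^n(x)$ have bounded increments and finite quadratic variation. They converge almost surely, because stopping when the quadratic variation exceeds a constant makes them bounded in $L^2$. Fix a path on which they all converge and the stepsizes tend to zero. Let $\bar V=\limsup V^n$. By (3.1), $\limsup HV^n\le H\bar V$. Put $\zeta_n=2KT\sum_{u\notin R}\alpha^n(u)$, which is summable.

Fix $r\in R$ and $\varepsilon>0$. Let $\beta$ be the largest of $(HV̄)(r)$ and the numbers $\bar V(u)$ with $u\in R$, $u\prec r$. For large $n$, if both $V^{n-1}(r)$ and $V^n(r)$ exceed $\beta+2\varepsilon$, then
$$V^n(r)-V^{n-1}(r)\le-\varepsilon\alpha^n(r)+\alpha^n(r)w^n(r)+\zeta_n. \tag{6.9}$$
To check this, consider the state $u$ visited in the period of $r$.

- If $u=r$, use $(HV^{n-1})(r)\le\beta+\varepsilon$.
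- If $u\in R\setminus\{r\}$, then $r$ does not rise. Otherwise we would have $u\prec r$ and $V^n(r)=V^n(u)\le\beta+\varepsilon$.
- If $u\notin R$, then $r$ moves by at most $\zeta_n$, by Lemma 4.1(i).

Since $\sum\alpha^n(r)=\infty$, (6.9) shows that $V^n(r)\le\beta+2\varepsilon$ infinitely often. A late excursion above this level starts with an overshoot $o(1)$, because the stepsizes vanish. It then gains only $o(1)$, by (6.9) and the Cauchy criterion. As $\varepsilon$ is arbitrary, $\bar V(r)\le\beta$.

Induction along the order gives $\bar V(r)\le\max_{u\in R,\,u\preceq r}(H\bar V)(u)$ for all $r\in R$. Since $\bar V$ is monotone and lies in $\mathcal V$, this yields $\bar V\le\Gamma_R^+H\bar V$. Iterating this order-preserving contraction gives $\bar V\le U_R$. The lower bound is the mirror image.

*Part (ii).* To *feed* a state an amount $\Lambda$ means to visit it in finitely many consecutive iterations, with stepsizes that sum to $\Lambda$, using stepsize zero in the other periods. Our amounts are bounded, and the $j$th feed uses stepsizes at most $2^{-j}$. Assumption 5.2 therefore holds.

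Start from $V^0=U_R$. If $R$ is empty, use zero stepsizes throughout. Otherwise, note that $U_R-\delta\rho$ is monotone. An update therefore preserves the inequality $V\ge U_R-\delta\rho$ whenever it preserves it at the visited state.

For $r\in R$, the fixed point equation provides $r^\circ\in R$ with $r^\circ\preceq r$ and
$$(HU_R)(r^\circ)=U_R(r)=U_R(r^\circ).$$
While $V\ge U_R-\delta\rho$, each observation at $r^\circ$ is at least $U_R(r)-\gamma\delta\rho(r)$. Feeding $r^\circ$ therefore preserves the inequality. After it is fed the amount $1$, its old value retains weight at most $\exp(-1)<1/2$. With $\gamma'=(1+\gamma)/2$, we then have
$$V(r)\ge V(r^\circ)\ge U_R(r)-\gamma'\delta\rho(r). \tag{6.10}$$
Next feed $r$ the amount $(1-\gamma')\delta/(2K)$. This moves $V(r)$ by at most $(1-\gamma')\delta\rho(r)$, so the inequality again survives. Cycling through $R$ forever gives the first run. The second is its mirror image.

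*Part (iii).* Let $R=\mathcal X$. A *sweep* feeds $r^\circ$ the amount $1$, for each $r$ in turn. Suppose that $V\ge U-\delta\rho$ before the sweep. Then (6.10) holds for each $r$ after its turn.

Later turns do not undo this. An update at a state $r^\circ$ lowers a coordinate $u$ only if $u\preceq r^\circ$ and $z<V(r^\circ)$. In that case $z$ is at least the observation, which is at least $U(u)-\gamma\delta\rho(u)$.

A sweep thus replaces $\delta$ by $\gamma'\delta$, and $\delta=2K$ is valid for every $V\in\mathcal V$. In stage $j=1,2,\dots$, perform $j$ sweeps, then $j$ mirror sweeps, and then feed every state the amount $1$. Together with part (i), this gives $\limsup V^n=U$ and $\liminf V^n=L$. ∎

*Proof of Corollary 3.* If $V^*$ is monotone, then $(\Gamma_R^+V^*)(x)=\min_{r\in R,\,r\succeq x}V^*(r)$, and similarly for $\Gamma_R^-$. So (b) gives $\Gamma_R^\pm HV^*=V^*$. Hence $L_R=U_R=V^*$, and (a) follows from Theorem 2(i).

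Conversely, (a) and Theorem 2(i)–(ii) give $U_R-\delta\rho\le V^*\le U_R$ for every $\delta>0$. Thus $V^*=U_R$ is monotone, and $V^*(x)=\min_{r\in R,\,r\succeq x}V^*(r)$. The minimum is over a nonempty set because $\|V^*\|<K$. This provides $r^+$, and the mirror argument provides $r^-$. ∎

## 7. An Example

Consider a discounted problem with two states $s_1\prec s_2$ and one action. Both states move to $s_2$. The contribution at $s_2$ is $0$, and the contribution at $s_1$ is $1\pm\sigma$ with equal probabilities. Then
$$V^*=(1,0),\qquad\Delta_0=1,\qquad L=(0,0),\qquad U=(1,1)/(1-\gamma).$$
Sample the states independently and uniformly, with stepsizes $a_n$.

If the coordinates of $V^\infty$ were distinct, both singletons would have speed zero by Lemma 6.4. This would force $V^\infty=V^*$, which is not monotone. Hence $V^\infty=(\varphi,\varphi)/(1-\gamma)$ for some $\varphi\in[0,1]$, and both speeds of the pair are zero.

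The frozen increments are $\xi=1-\varphi\pm\sigma$ at $s_1$ and $-\varphi$ at $s_2$. Let $g_n\ge0$ be the gap between the two frozen coordinates before step $n$. The expected changes of the coordinates in that step are
$$\tfrac12\big[1-\varphi-\mathbf E(\varphi-g_n)^+\big]\qquad\text{and}\qquad\tfrac12\big[\mathbf E(\xi-g_n)^+-\varphi\big],$$
and both have time average zero.

If $\sigma=0$, the gap stays at zero and $\varphi=1/2$. If $\sigma\ge1$, then
$$\mathbf E(\xi-g_n)^+\ge\tfrac12\mathbf E(\sigma-g_n)^+\ge\tfrac\sigma2\,\mathbf E(\varphi-g_n)^+.$$
Averaging over $n$ gives $\varphi\ge\sigma(1-\varphi)/2$, and so
$$V^\infty(s_2)-V^*(s_2)\ge\frac{\sigma}{\sigma+2}\cdot\frac{\Delta_0}{1-\gamma}.$$

Letting $\sigma$ grow shows that the discounted error bound of Theorem 1 is sharp, even for independent uniform sampling. The operator $H$ and the sampling frequencies are the same for all $\sigma$, so they do not determine the limit. As the noise at $s_1$ becomes large, that state comes to dictate the common value.

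## 8. Conclusion

Under stationary sampling, Monotone-ADP converges whether or not the imposed order is correct. The correctness of the order affects the location of the limit, and the error is at most proportional to the violation. Under arbitrary exploration, the vectors $L_R$ and $U_R$ describe the worst case exactly.

Theorem 1 does not cover exploration that depends on the current estimate, such as the $\varepsilon$-greedy rule. Theorem 2 bounds the limit points of such runs, but we leave open whether they converge when $V^*$ is not monotone.

## Appendix A. Proofs

*Proof of Proposition 3.1.* The maps $\Gamma_R^\pm$ send $\mathcal V$ to monotone vectors in $\mathcal V$. They compare only states of the same period, so $V\le V'+e\rho$ with $e\ge0$ implies $\Gamma_R^\pm V\le\Gamma_R^\pm V'+e\rho$. Together with (3.1), this proves the first two claims.

We have $V^*\le\Gamma_{\mathcal X}^+HV^*$, and iteration gives $V^*\le U$. Let $d_t=\max_{\mathcal X_t}(U-V^*)$ and $d_T=0$. In the finite-horizon case, $HU\le V^*+d_{t+1}$ on $\mathcal X_t$. Since $\Gamma^+_{\mathcal X}V^*\le V^*+\Delta_t$ there, we get $d_t\le d_{t+1}+\Delta_t$. In the discounted case, the same argument gives $d_0\le\gamma d_0+\Delta_0$. The claims for $L$ are the mirror images. ∎

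*Proof of Lemma 4.1.* We may assume $x\in B$. Let $z=y(x)+\xi$, and let $\tilde y$ be the updated vector.

(i) Take $u\prec u'$. If $x\preceq u$, then $\tilde y(u)\le\max\{z,y(u)\}\le\tilde y(u')$. The case $u'\preceq x$ is symmetric. In the remaining case, $u$ does not rise and $u'$ does not fall. So $\tilde y$ is monotone. A coordinate $u\succ x$ rises by $(y(x)+\xi-y(u))^+\le|\xi|$, and the case $u\prec x$ is symmetric. The other statements follow from the definition of $\Pi$.

(ii) Each new coordinate is $y(u)$, or $y(x)+\xi$, or the maximum or minimum of the two. The choice depends only on $u$ and $x$, and each of these expressions satisfies the inequality.

(iii) If $x\in A$, the two sides agree. If $x\notin A$ and $A$ is lower, no element of $A$ lies above $x$, so none rises. The upper case is symmetric. ∎

*Proof of Lemma 6.1.* Change one $Z_k$ with $i<k\le j$. Each version of step $k$ moves every coordinate by at most $D$, and the later steps are nonexpansive in the maximum norm by Lemma 4.1(ii). So $M_B^\pm(i,j)$ changes by at most $2D$.

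Apply (5.1) and a union bound over the at most $2^{|\mathcal S|+1}n^2$ choices of sign, $B$ and $i<j$. For a large constant $C_2$, with probability at least $1-n^{-2}$, every $M_B^\pm(i,j)$ is within $C_2\sqrt{(j-i)\log n}$ of its mean. Let $\Omega_n$ be this event. For a cluster, (6.1) and stationarity place both means within $O(\sqrt{j-i})$ of $\lambda(B)(j-i)$. ∎

*Proof of Lemma 6.2.* Let $b=C\sqrt{(j-i)\log n}$. On $B_l$, define
$$y^k=Y^{B_l}(i,k)-\lambda(B_l)(k-i)-(2p-2l+1)b.$$
By Lemma 6.1, these values lie in $[-(2p-2l+2)b,\,-(2p-2l)b]\subseteq[-W,0]$. The intervals are consecutive and increase with $l$. Since the partition is ordered and $y^k$ is monotone on each $B_l$, it is monotone on $B$. The update commutes with adding constants, so
$$\Phi_k^{B_l}(y^{k-1}|_{B_l})=y^k|_{B_l}+\lambda(B_l),$$
which gives (6.3).

Next we show that $\Phi_k^B(y^{k-1})\le y^k+\ell$. On the set $B_l$ that contains the visited state $x$, if there is one, this is (6.3). Every other $u$ satisfies $y^{k-1}(u)\le y^k(u)+\ell$, again by (6.3). If such a $u$ rises, then $u\succ x$ and its new value is at most $y^k(x)+\ell\le y^k(u)+\ell$.

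Finally, $0\le y^i+W$. By Lemma 4.1(ii) and induction on $k$,
$$Y^B(i,j)\le y^j+\ell(j-i)+W\le\ell(j-i)+W.\qquad∎$$
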